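# Conditioning by rare sources under an arbitrary prior on densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let letters be drawn independently from a continuous positive density on a cube, and let the prior be any fixed probability measure on densities. We find all functions that can be the almost sure large deviation exponent of the unnormalized posterior in the weak topology. They are the upper semicontinuous functions obtained from the $L$-divergence by subtracting a nonnegative defect that obeys a Harnack inequality in the true source. In this setting we solve the Criterion Choice Problem for the Cressie–Read family. The least coding redundancy of a prior that makes rare sources concentrate on the projection of order $\alpha$ is $0$ for $\alpha=1$ (Empirical Likelihood), $1-\frac{\log\alpha}{\alpha-1}$ for $\alpha>1$, and infinite for $\alpha<1$, which includes MaxEnt. Each value, the infinite one too, is attained by a strongly consistent prior.

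## 1. Introduction

Suppose a source is to be chosen from a set that does not contain the true one. Which divergence should be minimized? Grendar [9] approached this Criterion Choice Problem (CCP) by conditioning the posterior on the set. On a finite alphabet, Sanov's Theorem for Sources ($L$ST) then singles out the $L$-divergence, and the prior acts only through its support. The intended application, the choice between Empirical Likelihood and its competitors, calls for a continuous alphabet. There the known theorems require a special prior or a prior mass condition.

We remove these requirements. The alphabet is a cube, the true source has a continuous positive density, and the prior on densities is arbitrary. We show that the effect of the prior on the exponent is constrained by one inequality, of Harnack type. Conversely, every upper semicontinuous exponent that lies below the $L$-divergence and obeys this inequality comes from a prior.

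The consequences for CCP go both ways. Every Cressie–Read projection is singled out by some fixed, strongly consistent prior. But each has an exact price in redundancy, and only the $L$-projection is free. In particular, a prior that gives positive mass to densities with integrable logarithm can single out no other member of the family.

Notation is fixed in Section 2 and earlier results are recalled in Section 3. Section 4 contains the general theorem and its converse. Section 5 treats CCP, and the EndNotes give credits and limitations.

## 2. Terminology and notation

The alphabet is $\mathcal Y\triangleq[0,1]^d$. Integrals with no measure indicated are with respect to Lebesgue measure $\lambda$. The set $\mathcal P$ of sources (Borel probability measures on $\mathcal Y$) carries the weak topology, which is compact and metrizable. Total variation norm is written $\|\cdot\|$. The density of the absolutely continuous part of $Q$ is written $q$, and absolutely continuous sources are identified with their densities.

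Let $\mathcal K$ be the cone of continuous, strictly positive functions, and let $\mathcal C\triangleq\{f\in\mathcal K:\int f=1\}$. The letters $X_1,X_2,\dots$ are iid from a true source $r\in\mathcal C$, and $\nu^n$ is their $n$-type (empirical measure).

For $f\in\mathcal K$, the $L$-divergence is $L(Q\|f)\triangleq\int f\log q$. It is finite on $\mathcal P_0\triangleq\{Q:\log q\in L^1\}$ and is $-\infty$ elsewhere. The information divergence is $I(r\|Q)=L(r\|r)-L(Q\|r)$.

A *prior* $\pi$ is a Borel probability measure on $\mathcal P$ carried by the absolutely continuous sources. It depends neither on $n$ nor on $r$. With a jointly measurable version of $q(y)$, put
$$M_n(B)\triangleq\int_B\prod_{j=1}^n q(X_j)\,\pi(dQ),\qquad \pi_n(B)\triangleq\frac{M_n(B)}{M_n(\mathcal P)}.$$
The prior is *strongly consistent* at $r$ if $\pi_n(\|Q-r\|>\eta)\to0$ a.s. for each $\eta>0$. Its *redundancy* is
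$$\rho(r)\triangleq\liminf_{n\to\infty}\frac1n\log\frac{\prod_{j\le n}r(X_j)}{M_n(\mathcal P)}.$$
This is the excess code length per letter of the Bayes mixture. It is a.s. constant by the Hewitt–Savage law.

A *criterion* is a function $J:\mathcal P\times\mathcal C\to[0,\infty]$ such that each $J(\cdot\|r)$ is lower semicontinuous and has minimum $0$. The prior has *rate* $J$ if for each $r\in\mathcal C$, almost surely, $\pi_n$ is defined for large $n$ and
$$\liminf\tfrac1n\log\pi_n(G)\ge-\inf_GJ(\cdot\|r),\qquad \limsup\tfrac1n\log\pi_n(F)\le-\inf_FJ(\cdot\|r)$$
for all open $G$ and closed $F$.

For $N\ge3$, let $\mathcal T_N$ be the finest partition of $\mathcal Y$ into equal dyadic cubes with $m_N\le\log N$ cells. The histogram $[Q]_N$ is the density equal to $m_NQ(T)$ on $T\in\mathcal T_N$. Two facts about histograms will be used. First,
$$\log[Q]_N\to\log q\ \text{ in }L^1\qquad(Q\in\mathcal P_0).\tag{1}$$
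Indeed, $[Q]_N\to q$ a.e. The positive parts of the logarithms are bounded in $L^2$. By Jensen's inequality the negative parts are dominated by the cell averages of $\log^-q$. Hence the sequence is uniformly integrable. Second, by Hoeffding's inequality and the Borel–Cantelli lemma,
$$\max_{n/2\le N\le n^{3/2}}\big\|[\nu^n]_N-r\big\|_\infty\to0\quad\text{a.s.}\tag{2}$$

## 3. Conditioning by rare sources: known cases

On a finite alphabet with a full-support prior, $L$ST says that the posterior probability of an open set $\mathcal Q$ decays at the rate $\inf_{\mathcal Q}I(r\|\cdot)$ [7], [9]. The Conditional Limit Theorem for Sources follows: conditioned on a convex, closed rare set, the posterior concentrates on the $L$-projection [9].

For continuous alphabets, Ganesh and O'Connell [8] obtained the same rate under a Dirichlet process prior. Grendár and Judge [10] treat priors on densities under conditions of Schwartz's type [14], and infer a Bayesian justification of Empirical Likelihood. Shalizi [15] obtains essential infima of the divergence under sieve conditions. In all these results the exponent is built from the information divergence of individual sources. In a different direction, Schennach [13] derived the MaxEnt (exponential tilting) weights from a limit of priors, taken at a fixed sample size.

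None of these results is used below.

## 4. Conditioning by rare sources: arbitrary prior

Fix a countable base of open sets $V\subset\mathcal P$. The upper and lower limits of $\frac1n\log M_n(V)$ are a.s. constant, again by the Hewitt–Savage law. They define the nonrandom *upper and lower exponents*
$$\overline W(Q\|r)\triangleq\inf_{V\ni Q}\limsup\tfrac1n\log M_n(V),\qquad \underline W(Q\|r)\triangleq\inf_{V\ni Q}\liminf\tfrac1n\log M_n(V).$$

Call $W:\mathcal P\times\mathcal C\to[-\infty,\infty)$ *admissible* if

(a) each $W(\cdot\|r)$ is upper semicontinuous;

(b) $W\le L$;

(c) for $Q\in\mathcal P_0$, the *defect* $D\triangleq L-W\in[0,\infty]$ satisfies the Harnack inequality
$$D(Q\|p)\le\max_{\mathcal Y}(p/r)\;D(Q\|r)\qquad(p,r\in\mathcal C).$$

We extend $W$ and $D$ to $\mathcal K$ by $W(Q\|tr)\triangleq tW(Q\|r)$, $t>0$. Then (c) says that $D(Q\|f)\le D(Q\|f')$ whenever $f\le f'$. For a set $B$, write $W(B\|r)\triangleq\sup_BW(\cdot\|r)$.

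### 4.1 The direct theorem

**Arbitrary prior $L$ST.** *For every prior, $\overline W$ and $\underline W$ are admissible. For each $r\in\mathcal C$, almost surely,*
$$\liminf\tfrac1n\log M_n(G)\ge\underline W(G\|r),\qquad\limsup\tfrac1n\log M_n(F)\le\overline W(F\|r)$$
*for all open $G$ and closed $F$. Moreover, $\rho(r)=L(r\|r)-\overline W(\mathcal P\|r)$.*

*Proof.* Property (a) and the lower bound follow from the definitions. The upper bound follows by covering the compact set $F$ with finitely many base sets. For $F=\mathcal P$ it is an equality, since $M_n(\mathcal P)\ge M_n(V)$. This gives the formula for $\rho$.

Let $W$ be either exponent. Let $r=tp+(1-t)p'$ with $p,p'\in\mathcal C$ and $0\le t<1$. We claim that
$$W(Q\|r)\le tW(Q\|p)+(1-t)L(Q\|p'),\tag{3}$$
where the first term is absent if $t=0$.

Fix $b>L(Q\|p')$. The Donsker–Varadhan formula [5, Lemma 6.2.13] states that
$$I(p'\|Q)=\sup_{\psi\text{ continuous}}\Big\{\int\psi p'-\log\int e^\psi dQ\Big\}.$$
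Writing $e^\psi=p'/\phi$ and rescaling, we find $\phi\in\mathcal K$ with $\int p'\log\phi<b$ and $\int(p'/\phi)\,dQ<1$. The latter inequality holds throughout any sufficiently small base set $V\ni Q$.

Generate the sample from independent iid sequences $X'_j\sim p$ and $Y_j\sim p'$. At each step an independent coin takes the next unused $X'_j$ with probability $t$, and the next unused $Y_j$ otherwise. Let $s_n$ of the first $n$ letters come from $X'$, and let $M'_s$ be $M_s$ computed from $X'$. For sources in $V$ we have $E[q(Y_1)/\phi(Y_1)]\le1$. Hence
$$E\Big[M_n(V)\prod_{j\le n-s_n}\phi(Y_j)^{-1}\,\Big|\,X',\text{coins}\Big]\le M'_{s_n}(V).$$
By Markov's inequality and Borel–Cantelli, a.s. for large $n$,
$$M_n(V)\le n^2\,M'_{s_n}(V)\prod_{j\le n-s_n}\phi(Y_j).$$
If $t>0$, then $s_n/n\to t$ and $s_n$ runs through all positive integers. So the upper and lower limits of $\frac1n\log M'_{s_n}(V)$ are $t$ times those of $\frac1s\log M'_s(V)$. If $t=0$, then $M'_0(V)\le1$. Shrinking $V$ and decreasing $b$ gives (3).

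The case $t=0$ is (b). Any $0<t<1/\max(p/r)$ gives a decomposition of $r$ as above, and (3) then reads $D(Q\|r)\ge tD(Q\|p)$. This is (c). $\square$

Thus a defect that vanishes, or is finite, at one true source does so at all of them. This determines when the classical exponent is correct.

**Proposition 1.** *For any prior the following are equivalent:*

1. *$\underline W(\cdot\|r)=L(\cdot\|r)$ for one $r\in\mathcal C$;*
2. *$\underline W=\overline W=L$;*
3. *for every $r\in\mathcal C$, $\ \frac1n\log\big(M_n(\mathcal P)/\prod_{j\le n}r(X_j)\big)\to0$ a.s.*

*Proof.* By (b) and (c), 1 implies 2. The theorem shows that 2 implies 3.

Assume 3 and sample from $p\in\mathcal C$. For open $V\ni p$, compactness gives $\overline W(V^c\|p)\le L(V^c\|p)<L(p\|p)$. Hence $\underline W(p\|p)=L(p\|p)$. By (c), $\underline W(p\|r)=L(p\|r)$ for all $p,r\in\mathcal C$. By (1) and smoothing of histograms, each $Q\in\mathcal P_0$ is a weak limit of $p_j\in\mathcal C$ with $L(p_j\|r)\to L(Q\|r)$. Now (a) and (b) give 1. $\square$

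### 4.2 The converse

We need families of sources that are refuted by the data at a prescribed moment.

Put $\epsilon_N\triangleq N^{-1/4}$. Choose Borel sets $A_{N,1},A_{N,2},\dots$ of measure $e^{-\epsilon_N}$ such that these sets and the partition $\mathcal T_N$ are mutually independent under $\lambda$. Let $k=(k_T)_{T\in\mathcal T_N}$ be nonnegative integers with sum at most $N$. An *$(N,k)$-mask* is a set
$$A=\bigcup_{T\in\mathcal T_N}(T\cap A_{N,h_T}),\qquad1\le h_T\le\lceil N^2e^{\epsilon_Nk_T}\rceil .$$
There are at most $(2N^2)^{m_N}e^{N^{3/4}}=e^{O(N^{3/4})}$ such masks. If $g$ is a density constant on the cells, then $e^{\epsilon_N}g1_A$ is a density within $2\epsilon_N$ of $g$ in total variation. It is bounded by $e\log N\le N$.

A mask *survives* at time $n$ if it contains $X_1,\dots,X_n$. Write $n_T\triangleq n\nu^n(T)$.

**Lemma.** *Let $r\in\mathcal C$. Almost surely, for all large $N$, all $k$ and all $n$:*

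*(i) if $n_T\le k_T$ for every $T\in\mathcal T_N$, some $(N,k)$-mask survives;*

*(ii) if $n_T\ge k_T+\sqrt N$ for some $T\in\mathcal T_N$, no $(N,k)$-mask survives.*

*Also, for large $n$, every surviving mask has $N\ge n/2$.*

*Proof.* Let $\kappa=\max r/\min r$. Fix $N$, a cell $T$ and $0\le l\le N$. The successive letters that fall in $T$ are iid, and their density relative to the uniform law on $T$ lies in $[1/\kappa,\kappa]$. Let $S$ count the indices $h\le\lceil N^2e^{\epsilon_Nl}\rceil$ for which $A_{N,h}$ contains the first $l$ of these letters.

Under the uniform law, $S$ is binomial with mean in $[N^2,N^2+1]$. Chernoff's bound and a change of measure give, under $r$,
$$\Pr(S\notin[1,2N^2])\le2\kappa^Ne^{-cN^2}$$
with an absolute $c>0$. Given the first $l$ letters, with $S\le2N^2$, the probability that one of these $S$ sets also contains the next $\lceil\sqrt N\rceil$ letters is at most
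$$2N^2\big(1-\epsilon_N/(2\kappa)\big)^{\sqrt N}\le2N^2e^{-N^{1/4}/(2\kappa)}.$$
Both bounds are summable over $N,T,l$. This proves (i) and (ii) for $N\ge N_0$, with $N_0$ random.

There are finitely many masks with $N<N_0$, and each eventually misses a letter. For $N\ge N_0$, survival implies $n\le N+\sqrt N\log N\le2N$. $\square$

**Converse $L$ST.** *For every admissible $W$ there is a discrete prior with $\underline W=\overline W=W$. It is strongly consistent at each $r\in\mathcal C$ such that $W(\{Q:\|Q-r\|\ge\eta\}\,\|r)<W(r\|r)$ for all $\eta>0$.*

*Proof.* If $W\equiv-\infty$, take a point mass at a density that vanishes on a cube. Otherwise consider the quadruples
$$(Q,\log q,f,D(Q\|f))\in\mathcal P\times L^1\times C(\mathcal Y)\times\mathbb R$$
with $f\in\mathcal C$ and $W(Q\|f)>-\infty$. Choose a dense sequence $(Q_i,\log q_i,f_i,D_i)$ among them. By (1), we can let $i_N\le N$ tend to infinity so slowly that
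$$\max_{i\le i_N}\Big(\|\log[Q_i]_N-\log q_i\|_1+\|\log[f_i]_N-\log f_i\|_\infty\Big)\to0.\tag{4}$$

For $N\ge3$ and $i\le i_N$, put $k_T=\lfloor N\int_Tf_i\rfloor$. For each $(N,k)$-mask $A$, place an atom at $e^{\epsilon_N}[Q_i]_N1_A$ with weight proportional to $\exp(-N^{4/5}-ND_i)$. Level $N$ has $e^{O(N^{3/4})}$ atoms, so the factors $e^{-N^{4/5}}$ are summable over all atoms. Since $D_i\ge0$, this defines a prior. Up to the normalizing constant, a surviving atom contributes to $M_n$ the amount
$$e^{-N^{4/5}}\exp\Big\{n\epsilon_N+n\int[\nu^n]_N\log[Q_i]_N-ND_i\Big\},\tag{5}$$
and the other atoms contribute nothing. As $N\to\infty$, the weak distance between an atom and its $Q_i$ tends to zero uniformly.

*Lower bound.* Let $G$ be open. Fix $i$ with $Q_i\in G$, fix $K>\max(r/f_i)$, and take $N=\lceil Kn\rceil$. By (2), for large $n$ we have $n_T\le k_T$ in every cell, so some mask survives. By (2), (4) and (5),
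$$\liminf\tfrac1n\log M_n(G)\ge L(Q_i\|r)-KD_i.$$
Let $K$ decrease to $\max(r/f_i)$. Given $Q\in G$ with $W(Q\|r)>-\infty$, let the $i$th quadruple approach $(Q,\log q,r,D(Q\|r))$. The bound tends to $W(Q\|r)$. Thus $\underline W\ge W$.

*Upper bound.* An atom of level $N>n^{3/2}$ has likelihood at most $N^n=e^{O(N^{3/4})}$. For large $n$, all these levels together contribute at most $e^{-n^{6/5}/2}$. By the Lemma it remains to treat $n/2\le N\le n^{3/2}$.

Fix $\delta\in(0,1)$. The following estimates hold for large $n$, uniformly over the surviving atoms in this range. By (ii),
$$n[\nu^n]_N\le N[f_i]_N+\sqrt N\log N.$$
The last term is $o(n)$, so (2) and (4) give $(1-\delta)nr\le Nf_i$. The Harnack inequality now yields
$$ND_i=D(Q_i\|Nf_i)\ge(1-\delta)\,nD(Q_i\|r).$$
Next, $0\le[\nu^n]_N-(1-\delta)r\le2\delta r$ and $\log q_i\le q_i$. With (4) this gives
$$\epsilon_N+\int[\nu^n]_N\log[Q_i]_N\le(1-\delta)L(Q_i\|r)+3\delta\max r.$$
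So the expression in braces in (5) is at most $n[(1-\delta)W(Q_i\|r)+3\delta\max r]$. Sum over atoms and let $\delta\to0$. For any set $B$,
$$\limsup\tfrac1n\log\big(\text{contribution of the atoms with }Q_i\in B\big)\le W(B\|r).\tag{6}$$
Taking for $B$ shrinking neighborhoods of $Q$, and using (a), we get $\overline W\le W$.

Finally, an atom lies within $2\epsilon_N+\|Q_i-r\|+\|[r]_N-r\|$ of $r$ in total variation. Strong consistency follows from the lower bound and from (6) with $B=\{\|Q-r\|\ge\eta\}$. $\square$

**Corollary 1.** *A criterion $J$ is the rate of some prior with finite redundancy if and only if $L(r\|r)-c(r)-J(Q\|r)$ is admissible for some $c:\mathcal C\to[0,\infty)$.*

*Proof.* Sufficiency is the Converse $L$ST. For necessity, write $M_n(V)=M_n(\mathcal P)\pi_n(V)$ and shrink $V$ to $Q$. This gives $\overline W(Q\|r)=L(r\|r)-\rho(r)-J(Q\|r)$. $\square$

### 4.3 Unrestricted redundancy

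When $\rho=\infty$, both exponents equal $-\infty$ and say nothing about the normalized posterior. Once such priors are allowed, every continuous criterion occurs.

**Prescribed rate $L$ST.** *Let $J$ be a criterion such that $r\mapsto e^{-J(\cdot\|r)}$ is continuous for the uniform norms on both sides. Then some discrete prior has rate $J$. It is strongly consistent at each $r\in\mathcal C$ such that $\inf_{\|Q-r\|\ge\eta}J(Q\|r)>0$ for all $\eta>0$.*

*Proof.* Take a dense sequence in the set of triples $(Q,r,e^{-J(Q\|r)})$, and let $Q_i$ be its first coordinates. By the continuity assumption, for every $(Q,r)$ there are $Q_i$ converging to $Q$ with $J(Q_i\|r)\to J(Q\|r)$.

Put $g_{N,i}=(1-\frac1N)[Q_i]_N+\frac1N$, so that $|\log g_{N,i}|\le\log N$. For each $k$ with $\sum k_T=N$, choose $p_{N,k}\in\mathcal C$ whose uniform distance from the step function $m_Nk_T/N$ is within $1/N$ of the infimum. For each such $k$, each $(N,k)$-mask $A$ and each $i\le N$, place an atom at $e^{\epsilon_N}g_{N,i}1_A$ with weight
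$$a_N\exp\{-N\min(J(Q_i\|p_{N,k}),N)\}\prod_T\big(g_{N,i}|_T\big)^{-k_T}.$$
Choose the $a_N>0$ successively, so that the total weight of level $N$ is at most $e^{-N^2}N^{-2N}$ times the least weight of an earlier atom. Then normalize.

For large $n$, part (i) of the Lemma gives a survivor at level $n$ with $k_T=n_T$. Its likelihood is at least $n^{-n}$. Likelihoods at a level $N>n$ are at most $N^N$. So the levels above $n$ have posterior mass at most $e^{-n^2}$.

Consider a surviving $(N,k,A)$ with $N\le n$. Then $N\ge n/2$, every $n_T-k_T$ is below $\sqrt N$, and $\sum_T(n_T-k_T)=n-N\ge0$. Hence
$$n-N\le\sum_T|n_T-k_T|\le2\sqrt n\log n.$$
By (2), $p_{N,k}\to r$ uniformly over these triples. Given such a triple, the posterior probability of the label $i\le N$ is proportional to
$$\exp\{-N\min(J(Q_i\|p_{N,k}),N)+O(\sqrt n\log^2n)\}.$$
The normalizing sum is $e^{o(n)}$, because $\inf_iJ(Q_i\|r)=0$.

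These estimates are uniform, so they may be averaged over $(N,k,A)$. By continuity of $e^{-J}$, a fixed label $i$ has lower exponent at least $-J(Q_i\|r)$. For any set $B$, the event $Q_i\in B$ has upper exponent at most $-\inf_BJ(\cdot\|r)$. Passing from labels to atoms as in the preceding proof gives both assertions. $\square$

## 5. Application to Criterion Choice Problem

For $\alpha\in\mathbb R$, define $\varphi_\alpha$ by $\varphi_\alpha(1)=\varphi_\alpha'(1)=0$ and $\varphi_\alpha''(x)=x^{-\alpha-1}$. The Cressie–Read divergence [4] is
$$I_\alpha(r\|Q)\triangleq\int r\,\varphi_\alpha(q/r)+\varphi'_\alpha(\infty)\Big(1-\int q\Big),$$
with $\infty\cdot0=0$. Thus $I_1=I(r\|Q)$ gives the $L$-projection, and $I_0=I(Q\|r)$ gives MaxEnt. We use the following standard properties [12]. The function $I_\alpha(r\|\cdot)$ is convex and weakly lower semicontinuous. It is bounded away from zero outside each total variation ball around $r$. At singular sources it takes its largest value, which exceeds every value it takes on $\mathcal C$.

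A *rare half-space* is a set $\mathcal Q=\{Q:\int u\,dQ\ge a\}$ with $u$ continuous and $\int ur<a<\max u$. A prior *selects* $I_\alpha$ if the following holds for every $r\in\mathcal C$ and every rare half-space. Almost surely, $M_n(\mathcal Q)>0$ for large $n$, and
$$\pi_n(G\mid\mathcal Q)\to1\tag{7}$$
for each open $G$ that contains all minimizers of $I_\alpha(r\|\cdot)$ on $\mathcal Q$. This asks for a Conditional Limit Theorem under a single moment inequality. The prior is not required to have a rate.

Put
$$c_\alpha\triangleq\begin{cases}\infty,&\alpha<1,\\ 0,&\alpha=1,\\ 1-\dfrac{\log\alpha}{\alpha-1},&\alpha>1.\end{cases}$$

**Criterion Choice Theorem.** *Let $\alpha\in\mathbb R$.*

1. *Every prior that selects $I_\alpha$ has $\rho(r)\ge c_\alpha$ at every $r\in\mathcal C$.*
2. *Some discrete prior selects $I_\alpha$, has $\rho\equiv c_\alpha$, and is strongly consistent at every $r\in\mathcal C$. For this prior, (7) holds for every convex, closed $\mathcal Q$ with nonempty interior.*

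For $\alpha>1$ and $f\in\mathcal K$ with $t=\int f$, put
$$Z(f,Q)\triangleq\int f^\alpha q^{1-\alpha}=t^\alpha\big(1+\alpha(\alpha-1)I_\alpha(f/t\,\|Q)\big).$$
The Rényi divergence is $R_\alpha(r\|Q)\triangleq\frac1{\alpha-1}\log Z(r,Q)$. By Jensen's inequality, $R_\alpha\ge I$.

*Proof of part 1.* The case $\alpha=1$ follows from (b), so let $\alpha\ne1$. Write $W=\overline W$ and $\Phi=I_\alpha(r\|\cdot)$. We must show that
$$W(Q\|r)\le L(r\|r)-c_\alpha\quad\text{for all }Q.\tag{8}$$

*Step 1: tangent half-spaces.* For $q\in\mathcal C\setminus\{r\}$, put $u_q=\varphi_\alpha'(q/r)$ and $H_q=\{Q:\int u_q\,d(Q-q)\ge0\}$. Since $\varphi_\alpha$ is strictly convex and $u_q<\varphi'_\alpha(\infty)$,
$$\Phi(Q)>\Phi(q)+\int u_q\,d(Q-q)\qquad(Q\ne q).$$
So $H_q$ is a rare half-space, and $q$ is the only minimizer of $\Phi$ on it. By (7), every neighborhood $V$ of $q$ eventually has $M_n(V)\ge\frac12M_n(H_q)$. Consequently
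$$\int u_q\,d(Q-q)>0\ \Longrightarrow\ W(Q\|r)\le W(q\|r).\tag{9}$$

*Step 2: $W$ is ordered by $\Phi$.* We show that for $q,q'\in\mathcal C$,
$$0<\Phi(q)<\Phi(q')\ \Longrightarrow\ W(q'\|r)\le W(q\|r).\tag{10}$$

Suppose $(q_\tau)_{0\le\tau\le1}$ is a path in $\mathcal C$, of class $C^1$ in the uniform norm, with $\frac d{d\tau}\Phi(q_\tau)=\int u_{q_\tau}\dot q_\tau>0$. By uniform continuity, $\int u_{q_\tau}(q_{\tau+s}-q_\tau)>0$ for all small $s>0$, uniformly in $\tau$. By (9), $W$ does not increase along the path. It suffices to join $q$ to $q'$ by finitely many such paths.

Take $x_0=q+\epsilon(q-r)\in\mathcal C$ with $\epsilon>0$ small, and $x_3=q'$. Choose levels
$$\Phi(q)=b_0<b_1<b_2<b_3<\min\{\Phi(x_0),\Phi(x_3)\}.$$
Choose $x_1\in H_{x_0}\cap\mathcal C$ weakly close to a point mass at a maximum point of $u_{x_0}$. Choose $x_2\in H_{x_3}\cap\mathcal C$ in the same way. Then $\Phi>b_3$ on the segments $[x_0,x_1]\subset H_{x_0}$ and $[x_2,x_3]\subset H_{x_3}$. The open set $\{\Phi>b_3\}$ contains the compact segment between the two point masses. So it also contains $[x_1,x_2]$ if the approximations are close enough.

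For $x$ on this polygon and $0<b\le b_3$, let $\gamma(x,b)$ be the unique point of $[r,x]$ where $\Phi=b$. The derivative of $\Phi$ along a ray from $r$ is positive away from $r$. By the implicit function theorem, the paths
$$\tau\mapsto\gamma\big((1-\tau)x_{j-1}+\tau x_j,\ (1-\tau)b_{j-1}+\tau b_j\big),\qquad j=1,2,3,$$
are $C^1$, and $\Phi$ has positive derivative along them. They lead from $q$ to $\gamma(q',b_3)$. The ray leads from there to $q'$. This proves (10).

*Step 3: $\alpha<1$.* Let $q\in\mathcal C\setminus\{r\}$. Take $q'\propto r(1-(1-\delta)\chi)$, where $0<\delta<1$ and $\chi:\mathcal Y\to[0,1]$ is continuous and equals $1$ on a small cube. Here $\varphi_\alpha(0)<\infty$. So if $\int\chi$ is small, then $0<\Phi(q')<\Phi(q)$ for every $\delta$. By (10) and (b), $W(q\|r)\le L(q'\|r)$. Letting $\delta\to0$ gives $W(q\|r)=-\infty$.

*Step 4: $\alpha>1$.* Let $q\in\mathcal C\setminus\{r\}$. We remove the mass of $r$ in small pieces, and use (10) to change the source before each removal. Fix
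$$1<z<Z(r,q),\qquad v>0\ \text{ with }\ \alpha v^{\alpha-1}<z,\qquad0<\eta<1.$$

We need the following fact. If a closed set $S$ has small enough measure, then for every $f\in\mathcal K$ with $\eta r\le f\le r$ there is $q'\in\mathcal C$ with
$$q'=f/v\ \text{ on }S,\qquad Z(f,q')=zt,\qquad\text{where }t=\textstyle\int f.\tag{11}$$
To see this, note that the first condition defines a convex subset of $\mathcal C$, on which $Z(f,\cdot)$ is continuous. Take a continuous $\chi$ with $1_S\le\chi\le1$ and small integral. The subset contains $f\cdot(\chi/v+(1-\chi)b)$, with $b$ fixed by normalization. As $\int\chi\to0$, we have $b\to1/t$ and $Z\to t^\alpha\le t$, uniformly in $f$. So this member has $Z<zt$. Members that nearly vanish on a cube outside $S$ have arbitrarily large $Z$. The intermediate value theorem gives (11).

Take a finite continuous partition of unity whose members are nonzero and have supports this small. Let $g_1,\dots,g_K$ list the functions $(1-\eta)\chi r/l$, each $l$ times, where $\chi$ runs over the partition. Put
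$$f_0=r,\qquad f_j=f_{j-1}-g_j,\qquad t_j=\textstyle\int f_j,$$
so that $f_K=\eta r$. Let $q_j$ satisfy (11) for $f=f_{j-1}$ and $S=\operatorname{supp}g_j$. Since $f_j\le f_{j-1}$, the Harnack inequality gives
$$W(q_j\|f_{j-1})\le W(q_j\|f_j)+\int g_j\log(f_{j-1}/v).\tag{12}$$
By convexity of $Z$ in its first argument,
$$Z(f_j,q_j)\ge zt_{j-1}-\alpha v^{\alpha-1}(t_{j-1}-t_j)>zt_j.$$
For $j<K$ we have $zt_j=Z(f_j,q_{j+1})>t_j^\alpha$. So (10), for the true source $f_j/t_j$, gives
$$W(q_j\|f_j)\le W(q_{j+1}\|f_j).$$
Likewise $W(q\|r)\le W(q_1\|f_0)$. At the last step, (b) gives $W(q_K\|\eta r)\le\eta L(r\|r)$. Chaining these inequalities with (12),
$$W(q\|r)\le\int\sum_jg_j\log f_{j-1}-(1-\eta)\log v+\eta L(r\|r).$$
At a point $y$, the sum is a Riemann sum for $\int_{\eta r(y)}^{r(y)}\log x\,dx$ with mesh at most $\max r/l$. Let $l\to\infty$ and then $\eta\to0$. We obtain $W(q\|r)\le L(r\|r)-1-\log v$. Letting $\alpha v^{\alpha-1}$ increase to $Z(r,q)$,
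$$W(q\|r)\le L(r\|r)-c_\alpha-R_\alpha(r\|q).$$

*Step 5: the remaining sources.* Steps 3 and 4 prove (8) on $\mathcal C\setminus\{r\}$. For any $Q\ne r$, choose a continuous $h$ with $\int hr=0<\int h\,dQ$, and put $q=r(1+\epsilon h)$. As $\epsilon\downarrow0$, $u_q/\epsilon\to h$ uniformly. So (9) applies for small $\epsilon$ and gives (8) at $Q$.

For $Q=r$, apply what has been proved with a true source $p\ne r$. It gives $D(r\|p)\ge c_\alpha-I(p\|r)$. Let $p\to r$ uniformly and use (c). Then $D(r\|r)\ge c_\alpha$, which completes (8). $\square$

*Proof of part 2.* For $\alpha=1$, apply the Converse $L$ST to $W=L$.

For $\alpha>1$, apply it to
$$W(Q\|r)=L(r\|r)-c_\alpha-R_\alpha(r\|Q).$$
Property (a) holds because $I_\alpha$ is lower semicontinuous, and (b) holds because $R_\alpha\ge I$. To check (c), let $Q\in\mathcal P_0$. If $\int q^{1-\alpha}=\infty$, the defect is identically infinite. Otherwise, with $t=\int f$,
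$$D(Q\|f)=t-\int f\log\frac fq+\frac t{\alpha-1}\log\frac{Z(f,Q)}{\alpha t}.$$
Its derivative in a continuous direction $g\ge0$ is
$$\frac1{\alpha-1}\int g\,(w-1-\log w)\ge0,\qquad w=\frac{\alpha t\,(f/q)^{\alpha-1}}{Z(f,Q)}.$$
So $W$ is admissible. The resulting prior has rate $R_\alpha$ and redundancy $c_\alpha$.

For $\alpha<1$, apply the Prescribed rate $L$ST to $J=I_\alpha$. To check its hypothesis, let $|\log(p/r)|\le\epsilon$. Then $I_\alpha(p\|Q)$ and $I_\alpha(r\|Q)$ are finite or infinite together. When they are finite, $I_0$ changes by at most $\epsilon$. For $\alpha\neq0$, the quantity $1+\alpha(\alpha-1)I_\alpha=\int r^\alpha q^{1-\alpha}$ changes by a factor between $e^{-|\alpha|\epsilon}$ and $e^{|\alpha|\epsilon}$. In both cases $I_\alpha$ changes by $O(\epsilon)(1+I_\alpha)$, so $e^{-I_\alpha}$ changes by $O(\epsilon)$, uniformly in $Q$.

In all three cases the rate is a continuous, strictly increasing function of $I_\alpha$. Hence the conditions for strong consistency hold. Let $\mathcal Q$ be convex and closed, with nonempty interior. Its interior meets $\mathcal C$. By convexity, the infimum of $I_\alpha(r\|\cdot)$ over the interior is finite and equals the minimum over $\mathcal Q$. The infimum over the compact set $\mathcal Q\setminus G$ is strictly larger. The two large deviation bounds give (7). For $\alpha<1$, part 1 now shows that $\rho\equiv\infty$. $\square$

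**Example.** Table 1 lists the prices of the usual criteria.

*Table 1. Least redundancy of a prior that selects $I_\alpha$, in nats per letter.*

| $\alpha$ | method | $c_\alpha$ |
|---|---|---|
| $-1$ | Euclidean likelihood | $\infty$ |
| $0$ | MaxEnt (exponential tilting) | $\infty$ |
| $1/2$ | minimum Hellinger distance | $\infty$ |
| $1$ | Empirical Likelihood | $0$ |
| $2$ | minimum Pearson $\chi^2$ | $1-\log2\approx0.307$ |

The conclusion of [9] therefore survives, in the following form, under a very weak condition. The condition holds, for instance, for any prior that charges the continuous positive densities.

**Corollary 2.** *If $\pi(\mathcal P_0)>0$, then $\pi$ selects no $I_\alpha$ with $\alpha\ne1$.*

*Proof.* Since $L^1$ is separable, there is a density $q\in\mathcal P_0$ such that all the sets $B_\epsilon=\{q':\|\log q'-\log q\|_1<\epsilon\}$ have positive prior mass. Jensen's inequality under $\pi(\cdot\mid B_\epsilon)$ and the strong law give
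$$\liminf\tfrac1n\log M_n(\mathcal P)\ge L(q\|r)-\epsilon\max r.$$
Hence $\rho(r)\le I(r\|q)$ for all $r\in\mathcal C$.

The density $p_K\propto\min(q,K)$ satisfies $I(p_K\|q)\le-\log\int\min(q,K)$, which tends to $0$ as $K\to\infty$. Each $p_K$ is an a.e. limit of uniformly bounded members of $\mathcal C$. By dominated convergence, $\inf_{r\in\mathcal C}I(r\|q)=0$. So $\inf_r\rho(r)=0$, whereas $c_\alpha>0$ for $\alpha\ne1$. $\square$

## 6. EndNotes

1) The problem, the $L$-divergence and the names of the theorems come from [9]. The closest results for continuous alphabets are [8], [10] and [15]. In our terms, the finite-alphabet theorem is the case where the defect is $0$ on the support of the prior and infinite off it. On the cube the support no longer decides: the priors of Section 5 all have full weak support, yet their rates differ.

2) Condition 3 of Proposition 1 is an almost sure form of the merging condition that Barron [2] used for consistency. Priors on densities that vanish on many small sets go back to his counterexample [2], [3]. The masks combine this idea with Shannon's random covering argument. The Hewitt–Savage law was applied to posteriors in [1]. Step 2 is a revealed preference argument in the manner of Houthakker [11]. That posteriors can behave wildly in infinite dimensions was shown by Freedman [6]. Section 4.3 prescribes their exact exponential behavior at all true sources in $\mathcal C$ at once.

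3) The Criterion Choice Theorem bears on the different conclusions of [10] and [13]. MaxEnt is the conditional limit under one fixed prior. Under every prior on densities with this property, however, the marginal likelihood decays faster than exponentially. Our priors establish sharpness and are not proposed for data analysis.

4) The results concern almost sure asymptotics for true sources in $\mathcal C$, and the large deviation bounds are in the weak topology. Undominated priors, such as the Dirichlet process itself, and unbounded alphabets are not covered. We do not claim that $\underline W=\overline W$ for every prior. The Criterion Choice Theorem does not need this equality.
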